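\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\bstar}{\beta_{*}}
\newcommand{\sstar}{s_{*}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\renewcommand{\hat}{\widehat}
\newcommand{\train}{\hat{\mathrm{train}}}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

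\begin{document}

\title{Tuning the high-dimensional lasso when the noise distribution is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information criteria for the lasso measure the complexity of a fit by the size
of its active set, a choice justified by Gaussian noise. Under sub-Gaussian
noise, the known guarantees for such criteria retain this size in the bound. We
show that it cannot be removed: with one true covariate, a well-behaved design
and random signs as noise, the usual criteria are inconsistent for every
penalty level. We then introduce a criterion that refits the lasso to its own
fitted values, perturbed by one artificial Gaussian vector. For every design,
mean and sub-Gaussian noise vector, its minimizer over the whole path has
prediction loss at most a universal constant times the sum of the best loss on
the path, the best loss under Gaussian noise, and $\sigma^2\log(n)/n$. In the
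worst case over the noise distribution it therefore matches an oracle who knows
the mean, separately for each design and mean. The criterion also calibrates
the variance. Finally, when the benchmark is instead the optimal sum of risk
and degrees of freedom under the true i.i.d.\ noise, the criterion loses at
most a factor of order $\log n$, and no estimator can lose less.
\end{abstract}

\section{Introduction}

Consider a response vector $Y\in\R^n$ and a fixed, nonzero design matrix
$\X\in\R^{n\times p}$, where $p$ may far exceed $n$. We write
\begin{equation}\label{eq:model}
Y=\mu+\epsilon ,
\end{equation}
where $\epsilon$ is mean-zero noise at level $\sigma$. The leading case is the
linear model $\mu=\X\bstar$. The lasso \citep{Tibshirani1996} is
\begin{equation}\label{eq:lasso}
\hat\beta(\lambda)\in\argmin_{\beta\in\R^p}\ \frac1n\norm{Y-\X\beta}^2+\lambda\norm{\beta}_1 ,
\end{equation}
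and we judge it by the prediction loss
$L(\lambda)=n^{-1}\lVert\X\hat\beta(\lambda)-\mu\rVert^2$.

Standard theory takes $\lambda$ of order $\sigma\sqrt{\log(p)/n}$. The value
that minimizes $L$ can be quite different. It depends on the sparsity
\citep{BLT2018}, on the correlations among the covariates \citep{DHL2017}, and
on the law of $\epsilon$. One therefore wants a data-driven $\hat\lambda$ that
predicts nearly as well as the best point of the path, without knowledge of
these features.

Homrighausen and McDonald \citep{HM2016} choose $\lambda$ from an interval
$[\lambda_{\min},\lambda_{\max}]$ by minimizing the training error plus
$\rho(\lambda)=C_n\hat\sigma^2\hat\df(\lambda)$. Here $\hat\sigma^2$ estimates
the variance and $\hat\df(\lambda)$ is the rank of the active columns. Let
$M=2\sigma\sqrt{2C_X(\log p+\delta)/n}$, where $C_X$ is the largest normalized
squared column norm, and let $\lambda_{\min}=2M$.\footnote{The statement in
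\citep{HM2016} has $\lambda_{\min}=M$, but the proof uses $2M$.} For i.i.d.\
sub-Gaussian noise, an $\sstar$-sparse $\bstar$ and compatibility constant
$\phi$, their main theorem gives
\begin{equation}\label{eq:HM}
L(\hat\lambda)\le \frac{2\sstar}{\phi^2}\left(9\lambda_{\max}^2+M^2\right)+\rho(2M)
\end{equation}
with probability at least $1-2e^{-\delta}$. This yields the usual rate only if
both ends of the interval are already of the theoretical order, which involves
the unknown $\sigma$. The random term $\rho(2M)$ is left unbounded, and there
is no comparison with the best $\lambda$.

Our goal is to remove these limitations while keeping the noise assumption. We
(1) show that $\lambda_{\max}$ can be deleted from \eqref{eq:HM}, but that
criteria based on $\hat\df$ can be inconsistent under the very same
conditions; (2) give a criterion that searches the whole path, calibrates
$\sigma$ itself, and satisfies an oracle inequality for every design and all
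sub-Gaussian noise; and (3) determine the price of not knowing the noise
distribution, which is a factor of order $\log n$.

Section~\ref{sec:existing} reviews earlier methods and contains the
counterexample. Section~\ref{sec:procedure} defines the new criterion and the
variance estimator. Section~\ref{sec:theory} states the guarantees and the
lower bound, and Section~\ref{sec:discussion} discusses their scope. The proofs
are in the appendix.

\textbf{Notation:} The Euclidean norm is $\norm{\cdot}$. The columns of $\X$
are $x_j$, and $C_X=\max_j\norm{x_j}^2/n$. We set $d=\rank(\X)\le\min(n,p)$ and
let $\Pi$ project onto the column space. The support of $\bstar$ is $\Sc_*$,
and $\sstar=|\Sc_*|$. For $v\in\R^n$ and $\lambda\ge0$, $T_\lambda(v)$ denotes
the fitted values of \eqref{eq:lasso} with response $v$. These are unique even
when the coefficients are not. The path is
$\Cc(v)=\{T_\lambda(v):\lambda\ge0\}$, and the training error is
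$\train_\lambda=n^{-1}\norm{Y-T_\lambda(Y)}^2$. The \emph{oracle loss} at a
noise vector $w$ is
\[
L_*(w)=\min_{\lambda\ge0}\ \frac1n\norm{T_\lambda(\mu+w)-\mu}^2 ,
\]
so that $L_*(\epsilon)=\min_\lambda L(\lambda)$. The letters $C$ and $c$ denote
positive universal constants whose values may change between occurrences.

\section{Existing guarantees for tuning parameter selection}
\label{sec:existing}

Results on data-driven tuning are of two types. Some establish a rate of
convergence under conditions on $\X$ and $\bstar$. Others compare the selected
fit with the remaining candidates, whatever their rate may be. We are after the
second type, which implies the first.

\subsection{Cross-validation and modified lasso problems}

Risk consistency of cross-validation for the lasso is studied in
\citep{HM2017,CJ2015}. For random designs, \citep{CLC2021} obtains the sparse
rate up to logarithmic factors and allows non-Gaussian noise. The square-root
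lasso \citep{BCW2011} and scaled sparse regression \citep{SunZhang2012} remove
$\sigma$ from the theoretical choice of $\lambda$. Lepski-type rules attain the
minimax rate $\sigma^2\sstar\log(ep/\sstar)/n$ under restricted eigenvalue
conditions, for known variance in \citep{BLT2018} and for Gaussian noise of
unknown variance in \citep{Derumigny2018}. These results are all of the first
type. Comparisons with the best $\lambda$ are obtained in \citep{MM2021}, for
Gaussian noise and i.i.d.\ Gaussian designs with $p$ proportional to $n$.

\subsection{Information criteria}

The degrees of freedom of the lasso are
$\df(\lambda)=\sigma^{-2}\E[\epsilon^\top T_\lambda(Y)]$. Under Gaussian noise,
$\hat\df(\lambda)$ is unbiased for this quantity \citep{ZHT2007,TT2012}. This
motivates the rule
\begin{equation}\label{eq:cp}
\tilde\lambda\in\argmin_{\lambda\in\Lambda}\ \train_\lambda+\rho(\lambda),
\qquad \rho(\lambda)=C_n\hat\sigma^2\hat\df(\lambda),
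\end{equation}
where $C_n=2/n$ corresponds to Stein's unbiased risk estimate. Still under
Gaussian noise, \citep{TR2019} studies the bias caused by this minimization,
and \citep{BZ2021} proves oracle inequalities for selection among finitely many
Lipschitz estimators.

The closest result we know for arbitrary designs and sub-Gaussian noise is due
to Bellec \citep[Theorem~2]{Bellec2016}. He aggregates least squares fits over
the supports on the lasso path. On the event $\hat\sigma\ge\sigma$, the loss of
the aggregate is, with high probability, at most
\begin{equation}\label{eq:bellec}
\min_{\lambda>0}\left\{L(\lambda)+\frac{C\hat\sigma^2}{n}
\left(1+\lVert\hat\beta(\lambda)\rVert_0
\log\frac{ep}{\lVert\hat\beta(\lambda)\rVert_0\vee1}\right)\right\}.
\end{equation}
Like \eqref{eq:HM}, this bound is useful only if an accurate fit has a small
active set.

The dependence of \eqref{eq:HM} on $\lambda_{\max}$ is easy to remove.

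\begin{proposition}\label{prop:lmax}
Let $\Lambda$ have smallest element $\lambda_{\min}$, let $\rho\ge0$ be any
function, and let $\tilde\lambda$ minimize $\train_\lambda+\rho(\lambda)$ over
$\Lambda$. Then, for every $Y$,
\[
L(\tilde\lambda)^{1/2}\le L(\lambda_{\min})^{1/2}+\rho(\lambda_{\min})^{1/2}.
\]
\end{proposition}

The dependence on the active set is a real obstacle, as the following example
shows.

\begin{example}\label{ex:fail}
Let $n\ge16$ and let $e_1,\dots,e_n$ be the standard basis. Take the $p=2n-3$
columns
\[
x_1=\sqrt n\,e_1,\qquad x_j^{\pm}=\sqrt n\,(2e_1+e_2\pm e_j),\quad j=3,\dots,n .
\]
Let $\mu=x_1/2$ and let the $\epsilon_i$ be independent uniform signs. Then
$\sstar=1$, $\sigma=1$, $C_X=6$ and $d=n$. The vector $e_1-2e_2$ is orthogonal
to every $x_j^\pm$, so $\norm{\X\beta}^2/n\ge\beta_1^2/5$ for all $\beta$. Thus
the conditions behind \eqref{eq:HM} hold with $\phi^2=1/5$, and the oracle loss
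is $O(\log(n)/n)$ in probability.

We claim that every nonzero solution with $\lambda>0$ has $\hat\df\ge n-2$. Let
$r$ be its residual, $z=2r_1+r_2$ and $\ell=\sqrt n\lambda/2$. The optimality
conditions give $|z|+|r_k|\le\ell$ for all $k\ge3$. Suppose that, for some $j$,
neither $x_j^+$ nor $x_j^-$ is active. Then $r_j=\epsilon_j$, so
$|z|+1\le\ell$. Any active column $x_k^\pm$ has $|z\pm r_k|=\ell$. Hence
$|r_k|\ge1$, and its coefficient has the sign of $\pm r_k$. The $k$th fitted
value is then nonzero with the sign of $r_k$, which contradicts $|Y_k|=1$. So
only $x_1$ is active. But then $|r_1|=\ell$ and $|r_2|=1$, giving
$|z|+1\ge2\ell>\ell$, again a contradiction. Each $j\ge3$ therefore contributes
an active column, and these $n-2$ columns are linearly independent.

Now take $\Lambda=[0,\infty)$ in \eqref{eq:cp}, and let
$\kappa=nC_n\hat\sigma^2\ge0$ be arbitrary. If the selected fit is zero, its
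loss is $1/4$. Otherwise let $r$ be its residual. If $\tilde\lambda=0$, then
$r=0$. If $\tilde\lambda>0$, comparison with $\lambda=0$ and with the zero fit
gives
\[
\norm r^2+\kappa(n-2)\le\min\{\kappa n,\ \norm Y^2\},\qquad \norm Y^2\le 3n/2 .
\]
The first bound in the minimum gives $\kappa\ge\norm r^2/2$, and the second
then gives $\norm r^2\le3$. The fit is thus at distance at least
$\sqrt n-\sqrt3\ge\sqrt n/2$ from $\mu$. We conclude that
\[
L(\tilde\lambda)\ge1/4\quad\text{for every realization of $\epsilon$ and every choice of $C_n\hat\sigma^2$,}
\]
even a choice that uses $\mu$. Restricting to $\Lambda=[\lambda_{\min},\infty)$
with $\lambda_{\min}>0$ does not rescue the usual penalties. If $\kappa\ge2$,
then $\kappa(n-2)>\norm Y^2$ and the zero fit is selected. The bound
\eqref{eq:bellec} is also of at least constant order here.
\end{example}

\section{A procedure for tuning parameter selection via refitting}
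\label{sec:procedure}

For any vector $\nu$ of fitted values,
\[
\norm{\nu-\mu}^2+\norm\epsilon^2=\norm{Y-\nu}^2+2(Y-\mu)^\top(\nu-\mu).
\]
Criterion \eqref{eq:cp} replaces the last inner product by a multiple of
$\hat\df$. We instead replace $\mu$ in it by a second fit, computed from a
blurred copy of $\nu$.

Draw one vector $g\sim N(0,I_n)$, independent of $Y$. For a noise level $t\ge0$
and $\nu=T_\lambda(Y)$, define
\begin{align}
J_t(\lambda)&=\train_\lambda+\frac2n\ \min_{u\in\Cc(\nu+5tg)}(Y-u)^\top(\nu-u)\notag\\
&=\frac1n\ \min_{u\in\Cc(\nu+5tg)}\left\{\norm{Y-u}^2+\norm{\nu-u}^2\right\}.\label{eq:J}
\end{align}
To evaluate $J_t(\lambda)$, one computes the lasso path of the artificial
response $\nu+5tg$ and finds its point nearest to $(Y+\nu)/2$. The cost is one
extra path per candidate. Given an estimate $\hat\sigma$, we select
\begin{equation}\label{eq:select}
\hat\lambda\in\argmin_{\lambda\in\Lambda}J_{\hat\sigma}(\lambda).
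\end{equation}
The set $\Lambda\subseteq[0,\infty)$ is nonempty and closed, and it may depend
on the data. It can be a grid, the set of knots, or all of $[0,\infty)$.

The purpose of the blurring is to limit what $u$ can learn about $\epsilon$. If
$\nu$ is close to $\mu$, then $\nu+5tg$ is hard to distinguish from $\mu+5tg$,
which is independent of $\epsilon$. This is a property of the Gaussian vector
that we supply, so it requires no smoothness of the law of $\epsilon$.

Refitting to perturbed responses is an old idea
\citep{Breiman1992,Ye1998,Efron2004}. Recently, Wainwright
\citep{Wainwright2025} used a single refit with rescaled, symmetrized residuals
to bound the error of a given firmly nonexpansive estimator from above. Our
task also needs the converse, that the criterion is small whenever the loss is.
The change of measure in our analysis is a PAC-Bayesian argument for a single
draw, in the tradition of \citep{Catoni2007,BF2007}.

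\subsection{Variance estimation}
\label{sec:variance}

Any $\hat\sigma$ lying between $\sigma$ and a constant multiple of $\sigma$
will serve in \eqref{eq:select}. The usual guarantees for high-dimensional
variance estimators assume sparsity and conditions on $\X$, so we extract an
estimator from the criterion itself. Suppose that $\Lambda$ contains a value at
which the fit is zero. Set
\begin{equation}\label{eq:sigma}
Q(t)=\min_{\lambda\in\Lambda}J_t(\lambda),\qquad
t_i=2^{2-i}\,\frac{\norm Y}{\sqrt n},\qquad
\hat\sigma=\max\{t_i:\ i\ge0,\ t_i^2\le16\,Q(t_i)\},
\end{equation}
with $\hat\sigma=0$ if the set is empty. In words, we halve the noise level
until it becomes comparable to the minimized criterion. This self-consistency
requirement is in the spirit of \citep{SunZhang2012}. Approaching from above
avoids the degenerate solution at $t=0$, where the lasso may interpolate.

\section{Theoretical analysis}
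\label{sec:theory}

Throughout, $\X$ and $\mu$ are deterministic and $\sigma>0$. We refer to three
conditions.

\begin{enumerate}[align=left,label=\textbf{Condition~\arabic*.},ref=Condition~\arabic*]
\item\label{c:sg} $\E\exp(v^\top\epsilon)\le\exp(\sigma^2\norm v^2/2)$ for all $v\in\R^n$.
\item\label{c:iid} \ref{c:sg} holds, and the $\epsilon_i$ are i.i.d.\ with variance $\sigma^2$.
\item\label{c:comp} $\mu=\X\bstar$ with $\sstar\ge1$, and there is $\phi>0$ such that
$\norm{b_{\Sc_*}}_1^2\le \sstar\norm{\X b}^2/(n\phi^2)$ whenever
$\lVert b_{\Sc_*^c}\rVert_1\le3\norm{b_{\Sc_*}}_1$.
\end{enumerate}

The last two are the assumptions behind \eqref{eq:HM}. Our main result uses
only the first. It allows discrete, asymmetric and dependent noise with unequal
variances, and it places no restriction on $\X$ or $\mu$.

\begin{theorem}\label{thm:main}
Assume \ref{c:sg} and let $\delta>0$. Let $\hat\sigma$ be any estimator and
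define $\hat\lambda$ by \eqref{eq:select}. With probability at least
$1-e^{-\delta}$, if $\hat\sigma\ge\sigma$ then
\[
L(\hat\lambda)\le C\left\{\min_{\lambda\in\Lambda}L(\lambda)
+\frac{\hat\sigma^2}{\sigma^2}L_*(\sigma g)
+\frac{\hat\sigma^2(\log(2d)+\delta)}{n}\right\}.
\]
\end{theorem}

The first term is the loss of the best candidate for the observed data. The
second involves the loss that the best $\lambda$ would have had if the noise
had been Gaussian. No model size, degrees of freedom or endpoint of $\Lambda$
appears. Gaussian noise itself satisfies \ref{c:sg} and \ref{c:iid}, which
leads to the following optimality property.

\begin{corollary}\label{cor:worst}
Let $\mathcal P$ be any class of noise laws that satisfy \ref{c:sg} and that
includes $N(0,\sigma^2I_n)$. Take $\Lambda=[0,\infty)$ and $\hat\sigma=\sigma$.
For every $\X$ and $\mu$,
\[
\sup_{P\in\mathcal P}\E_P L_*(\epsilon)\ \le\ \sup_{P\in\mathcal P}\E_P L(\hat\lambda)
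\ \le\ C\left\{\sup_{P\in\mathcal P}\E_P L_*(\epsilon)+\frac{\sigma^2\log(2d)}{n}\right\}.
\]
\end{corollary}

The left side is a lower bound for every way of choosing $\lambda$, including
those that know $\mu$ and $\epsilon$. Hence every prediction bound for the
lasso that is valid for all sub-Gaussian noise also holds for $\hat\lambda$, up
to a constant and the remainder. This covers fast rates, slow rates and the
bounds for correlated designs, however their tuning parameters were chosen.

Knowledge of $\sigma$ is unnecessary once the benchmark is below a fixed
fraction of $\sigma^2$.

\begin{theorem}\label{thm:variance}
Assume \ref{c:iid}, let $\delta>0$, and let $\Lambda$ contain a value at which
the fit is zero. Define $\hat\sigma$ by \eqref{eq:sigma} and $\hat\lambda$ by
\eqref{eq:select}, and put
\[
\Delta=\min_{\lambda\in\Lambda}L(\lambda)+L_*(\sigma g)+\frac{\sigma^2(\log(2d)+\delta)}{n}.
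\]
With probability at least $1-e^{-\delta}-2e^{-cn}$, if $\Delta\le c\sigma^2$ then
\[
\sigma\le\hat\sigma\le8\sigma,\qquad L(\hat\lambda)\le C\Delta,\qquad
\left|Q(\hat\sigma)-\norm\epsilon^2/n\right|\le C\Delta .
\]
\end{theorem}

So $\hat\sigma$ is only a rough estimate, but $Q(\hat\sigma)$ recovers the
empirical noise variance to within the benchmark. For a direct comparison with
\eqref{eq:HM}, we specialize to sparse linear models.

\begin{corollary}\label{cor:comp}
Assume \ref{c:iid} and \ref{c:comp}. Take $\Lambda=[0,\infty)$ and $\hat\sigma$
from \eqref{eq:sigma}. Let $\delta>0$ and
\[
r_n=\frac{\sigma^2C_X}{\phi^2}\cdot\frac{\sstar\log(ep/\sstar)+\delta}{n}.
\]
If $r_n\le c\sigma^2$, then $L(\hat\lambda)\le Cr_n$ with probability at least
$1-3e^{-\delta}-2e^{-cn}$. If instead $\hat\sigma=\sigma$, the same bound holds
with probability at least $1-3e^{-\delta}$, for any value of $r_n$ and with
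\ref{c:sg} in place of \ref{c:iid}.
\end{corollary}

Of the three terms in \eqref{eq:HM}, only $\sstar M^2/\phi^2$ has a counterpart
here, and in it $\sstar(\log p+\delta)$ has become
$\sstar\log(ep/\sstar)+\delta$. The procedure uses none of $\sigma$, $\sstar$,
$\phi$ or $\delta$. In Example~\ref{ex:fail} its loss is $O(\log(n)/n)$ in
probability, while \eqref{eq:cp} over the same path has loss at least $1/4$.

One may ask whether the Gaussian term in Theorem~\ref{thm:main} is needed, and
how large it can be relative to a benchmark defined by the true noise alone.
Let
\[
B=\inf_{\lambda\ge0}\left\{\E L(\lambda)+\frac{\sigma^2\df(\lambda)}{n}\right\},
\]
where both the risk and the degrees of freedom are computed under the actual
law of $\epsilon$.

\begin{theorem}\label{thm:price}
\begin{enumerate}[label=(\roman*)]
\item Assume \ref{c:iid}, and take $\Lambda=[0,\infty)$ and $\hat\sigma=\sigma$.
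For every $\X$ and $\mu$,
\[
\E L(\hat\lambda)\le C\log(2n)\left(B+\frac{\sigma^2}{n}\right).
\]
\item Let $\X=\sqrt n I_n$, with $n$ larger than a universal constant. For every
estimator $\tilde\mu$, randomized or not, there are a mean $\mu$ and a noise law
satisfying \ref{c:iid} with $\sigma=1$ such that
\[
B\le18\,n^{-2/3}\qquad\text{and}\qquad
\frac1n\E\norm{\tilde\mu-\mu}^2\ge\frac{n^{-2/3}\log n}{192}.
\]
\end{enumerate}
\end{theorem}

The order $\log n$ in (i) is therefore optimal, even when the variance is known
and the estimator need not be a lasso. Since $\E L_*(\epsilon)\le B$, part (ii)
also shows that no procedure satisfies Theorem~\ref{thm:main} with the Gaussian
term deleted.

\section{Discussion}
\label{sec:discussion}

Once the noise is only assumed to be sub-Gaussian, the size of the active set
need not reflect overfitting, and no method stays within a constant of the
oracle for each noise law separately. What can be matched, for each design and
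mean, is the oracle under the least favorable law. A refit with one artificial
Gaussian vector achieves this.

The proofs of Theorems~\ref{thm:main}, \ref{thm:variance} and
\ref{thm:price}(i) use only that the penalty is a norm. With the dual norm in
place of $\norm\cdot_\infty$ in Lemma~\ref{lem:geometry}, they apply to the
group lasso, SLOPE and nuclear norm regularization.

We have not optimized the constants, which are large, or the inflation factor
$5$. We do not claim that the remainder $\log(2d)$ is the smallest possible. We
also do not know whether some procedure satisfies Theorem~\ref{thm:price}(i)
with the degrees of freedom removed from $B$.

\subsection{Recommendations}

When the responses are discrete and the design has groups of similar columns,
ties can inflate the active set, and criteria built on it should be treated
with caution. Criterion \eqref{eq:J} is protected against this failure. Its
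guarantee degrades only by the factor $\hat\sigma^2/\sigma^2$ when the variance
is overestimated, so a conservative estimate is the safer input. These
conclusions are theoretical, and we have not compared the method numerically
with cross-validation.

\begin{thebibliography}{99}\small

\bibitem{Bellec2016} P.~C. Bellec. Aggregation of supports along the Lasso path.
\emph{Conference on Learning Theory}, 2016. arXiv:1602.03427.

\bibitem{Bellec2019} P.~C. Bellec. Localized Gaussian width of $M$-convex hulls with
applications to Lasso and convex aggregation. \emph{Bernoulli}, 25, 2019. arXiv:1705.10696.

\bibitem{BLT2018} P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov. Slope meets Lasso: improved
oracle bounds and optimality. \emph{Annals of Statistics}, 46, 2018.

\bibitem{BZ2021} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other
applications in high-dimensional inference. \emph{Annals of Statistics}, 49, 2021.

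\bibitem{BCW2011} A.~Belloni, V.~Chernozhukov, and L.~Wang. Square-root lasso: pivotal
recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.

\bibitem{BF2007} G.~Blanchard and F.~Fleuret. Occam's hammer.
\emph{Conference on Learning Theory}, 2007.

\bibitem{Breiman1992} L.~Breiman. The little bootstrap and other methods for dimensionality
selection in regression: $X$-fixed prediction error.
\emph{Journal of the American Statistical Association}, 87, 1992.

\bibitem{BvdG2011} P.~B\"uhlmann and S.~van~de~Geer.
\emph{Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem{Catoni2007} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}.
IMS Lecture Notes 56, 2007.

\bibitem{CJ2015} S.~Chatterjee and J.~Jafarov. Prediction error of cross-validated Lasso.
arXiv:1502.06291, 2015.

\bibitem{CLC2021} D.~Chetverikov, Z.~Liao, and V.~Chernozhukov. On cross-validated Lasso in
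high dimensions. \emph{Annals of Statistics}, 49, 2021.

\bibitem{DHL2017} A.~S. Dalalyan, M.~Hebiri, and J.~Lederer. On the prediction performance
of the Lasso. \emph{Bernoulli}, 23, 2017.

\bibitem{Derumigny2018} A.~Derumigny. Improved bounds for square-root Lasso and square-root
Slope. \emph{Electronic Journal of Statistics}, 12, 2018.

\bibitem{Efron2004} B.~Efron. The estimation of prediction error: covariance penalties and
cross-validation. \emph{Journal of the American Statistical Association}, 99, 2004.

\bibitem{HM2016} D.~Homrighausen and D.~J. McDonald. A study on tuning parameter selection
for the high-dimensional lasso. arXiv:1602.01522, 2016.

\bibitem{HM2017} D.~Homrighausen and D.~J. McDonald. Risk consistency of cross-validation
with lasso-type procedures. \emph{Statistica Sinica}, 27, 2017.

\bibitem{HKZ2012} D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms
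of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.

\bibitem{MM2021} L.~Miolane and A.~Montanari. The distribution of the Lasso: uniform control
over sparse balls and adaptive parameter tuning. \emph{Annals of Statistics}, 49, 2021.

\bibitem{SunZhang2012} T.~Sun and C.-H. Zhang. Scaled sparse linear regression.
\emph{Biometrika}, 99, 2012.

\bibitem{Tibshirani1996} R.~Tibshirani. Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58, 1996.

\bibitem{TR2019} R.~J. Tibshirani and S.~Rosset. Excess optimism: how biased is the apparent
error of an estimator tuned by SURE? \emph{Journal of the American Statistical Association}, 114, 2019.

\bibitem{TT2012} R.~J. Tibshirani and J.~Taylor. Degrees of freedom in lasso problems.
\emph{Annals of Statistics}, 40, 2012.

\bibitem{Wainwright2025} M.~J. Wainwright. Wild refitting for black box prediction.
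arXiv:2506.21460, 2025.

\bibitem{Ye1998} J.~Ye. On measuring and correcting the effects of data mining and model
selection. \emph{Journal of the American Statistical Association}, 93, 1998.

\bibitem{ZHT2007} H.~Zou, T.~Hastie, and R.~Tibshirani. On the ``degrees of freedom'' of the
lasso. \emph{Annals of Statistics}, 35, 2007.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main} and supporting results}

We begin with deterministic properties of the path. Parts (a) and (b) are
standard consequences of convexity; see \citep{TT2012} for the projection
representation.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}[label=(\alph*)]
\item The map $(\lambda,v)\mapsto T_\lambda(v)$ is continuous. It satisfies
$T_\lambda(v)=T_\lambda(\Pi v)$, $T_0(v)=\Pi v$, and $T_\lambda(v)=0$ for
$\lambda\ge2\lVert\X^\top v\rVert_\infty/n$. Moreover,
\[
\norm{T_\lambda(v)-T_\lambda(v')}^2+\norm{(v-T_\lambda(v))-(v'-T_\lambda(v'))}^2\le\norm{v-v'}^2 .
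\]
\item If $\lambda\le\lambda'$, then
$\norm{T_\lambda(v)-T_{\lambda'}(v)}^2\le\norm{v-T_{\lambda'}(v)}^2-\norm{v-T_\lambda(v)}^2$.
\item If $A\ge1$, then $\norm{T_{A\lambda}(\mu+Aw)-\mu}\le A\norm{T_\lambda(\mu+w)-\mu}$.
In particular, $L_*(Aw)\le A^2L_*(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_\lambda=\{z:\lVert\X^\top z\rVert_\infty\le n\lambda/2\}$. A vector $\beta$
solves the lasso with response $v$ if and only if $r=v-\X\beta$ satisfies
\begin{equation}\label{eq:kkt}
r\in K_\lambda\qquad\text{and}\qquad r^\top\X\beta=\tfrac{n\lambda}2\norm\beta_1 .
\end{equation}

(a) By \eqref{eq:kkt}, $(v-r)^\top(z-r)\le0$ for all $z\in K_\lambda$. Thus $r$ is
the projection of $v$ onto $K_\lambda$, and the displayed inequality is the firm
nonexpansiveness of projections. The three identities are immediate. Continuity
at $\lambda>0$ follows from $T_\lambda(v)=\lambda T_1(v/\lambda)$. Continuity at
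$\lambda=0$ follows from the Lipschitz property in $v$ and the bound
$\norm{\Pi v-T_\lambda(v)}^2\le n\lambda\norm{\beta_0}_1$, where $\X\beta_0=\Pi v$.

(b) Let $\lambda<\lambda'$, with solutions $\beta$ and $\beta'$. Adding the two
optimality inequalities gives $\norm{\beta'}_1\le\norm\beta_1$. By \eqref{eq:kkt},
$r^\top(\X\beta-\X\beta')\ge0$. Now expand
$\norm{v-\X\beta'}^2=\norm{r+(\X\beta-\X\beta')}^2$.

(c) Write $T_\lambda(\mu+w)=\mu+f$, so that the residual is $r=w-f$. By
\eqref{eq:kkt}, $T_{A\lambda}(\mu+f+Ar)=\mu+f$. The responses $\mu+Aw$ and
$\mu+f+Ar$ differ by $(A-1)f$. Part (a) then gives
$\norm{T_{A\lambda}(\mu+Aw)-\mu-f}\le(A-1)\norm f$.
\end{proof}

The path may have exponentially many knots, so we discretize it by the size of
the residual. For an integer $k\ge0$, let $U_k(v)$ be the point $u\in\Cc(v)$ with
\[
\norm{\Pi v-u}^2=\min\{k/d,\ \norm{\Pi v}^2\}.
\]
It exists by (a), and it is unique by (b) applied to $\Pi v$. Clearly
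$U_k(v)=U_k(\Pi v)$. The map $U_k$ is continuous: if $v_i\to v$, the
corresponding tuning parameters can be taken bounded, and every subsequential
limit of $U_k(v_i)$ has the defining property of $U_k(v)$. By (b),
\begin{equation}\label{eq:net}
u\in\Cc(v),\quad k=\lfloor d\norm{\Pi v-u}^2\rfloor
\quad\Longrightarrow\quad \norm{u-U_k(v)}\le d^{-1/2}.
\end{equation}

We also use a standard bound for quadratic forms \citep{HKZ2012}. Under
\ref{c:sg}, any orthogonal projection $\Gamma$ of rank at most $k$ satisfies
\begin{equation}\label{eq:chi}
\E\exp\left(\frac{\norm{\Gamma\epsilon}^2}{4\sigma^2}\right)
=\E\exp\left(\frac{g^\top\Gamma\epsilon}{\sqrt2\,\sigma}\right)
\le\E\exp\left(\frac{\norm{\Gamma g}^2}{4}\right)\le2^{k/2}.
\end{equation}

The next lemma quantifies the effect of blurring.

\begin{lemma}\label{lem:change}
Assume \ref{c:sg} with $\sigma=1$. Let $a=a(\epsilon)\in\R^n$ be a measurable
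function of $\epsilon$, and let $h:\R^n\to\R^n$ be a fixed measurable map. For
$\tau>0$ and $\alpha\in\R$, the vector $f=h(a+\tau g)$ satisfies
\[
\E\exp\left\{\frac12\left(\alpha\,\epsilon^\top f-\frac{\alpha^2}2\norm f^2
-\frac{\norm a^2}{\tau^2}\right)\right\}\le1 .
\]
\end{lemma}

\begin{proof}
Define
\[
G(\epsilon,v)=\exp\left\{\alpha\,\epsilon^\top h(v)-\frac{\alpha^2}2\norm{h(v)}^2\right\},
\qquad
D_\pm=\exp\left\{\pm\frac{a^\top g}{\tau}-\frac{\norm a^2}{2\tau^2}\right\}.
\]
Condition on $\epsilon$. Multiplying the standard Gaussian density at $g$ by $D_-$
gives the density at $g+a/\tau$. Hence
$\E[G(\epsilon,a+\tau g)D_-]=\E\,G(\epsilon,\tau g)$. The right side is at most
one, as we see by conditioning on $g$ and using \ref{c:sg}. Also $\E D_+=1$. The
random variable in the statement is the square root of
$G(\epsilon,a+\tau g)D_-\cdot D_+$, so the Cauchy--Schwarz inequality completes
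the proof.
\end{proof}

\begin{lemma}\label{lem:uniform}
Assume \ref{c:sg}. There is a random variable $W\ge0$, with
$\Prob(W>\delta)\le e^{-\delta}$ for all $\delta>0$, such that the following
holds. For all $t\ge\sigma$, all $\nu\in\Cc(Y)$ and all $u\in\Cc(\nu+5tg)$,
\[
2\,|\epsilon^\top(u-\mu)|\le\frac9{10}\left(\norm{u-\mu}^2+\norm{u-\nu}^2\right)
+C\sigma^2\left\{\log(2dt/\sigma)+W\right\}.
\]
\end{lemma}

\begin{proof}
Since $\Cc(v/\sigma)=\Cc(v)/\sigma$, we may assume $\sigma=1$.

\emph{A countable family.} For integers $j,k\ge0$ and $m\ge5d$, set
\[
\tau_m=m/d,\qquad \nu_j=U_j(Y),\qquad a_j=\nu_j-\mu,\qquad
f_{jkm}=U_k(\nu_j+\tau_mg)-\mu ,
\]
and
\[
Z^\pm_{jkm}=\pm\frac15\epsilon^\top f_{jkm}-\frac1{25}\norm{f_{jkm}}^2-\frac{\norm{a_j}^2}{2\tau_m^2}.
\]
Lemma~\ref{lem:change}, with $\alpha=\pm2/5$ and $h(v)=U_k(\mu+v)-\mu$, gives
$\E\exp(Z^\pm_{jkm})\le1$. The weights $\pi_i=1/\{(i+1)(i+2)\}$, $i\ge0$, sum to
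one. Put
\[
V=\frac12\sum_{\pm}\sum_{j,k,m}\pi_j\pi_k\pi_m\exp(Z^\pm_{jkm}),\qquad
\gamma=\left(1+\frac{\norm{\Pi\epsilon}^2+\norm{\Pi g}^2}{d}\right)^{1/2}.
\]
Then $\E V\le1$. By \eqref{eq:chi}, independence and Jensen's inequality,
$\E e^{(\gamma^2-1)/4}\le2$. Markov's inequality shows that
\[
W=\max\left\{0,\ \log\frac{V+e^{(\gamma^2-1)/4}}{3}\right\}
\]
has the required tail. Moreover, $\log(2V)\le W+\log6$ and $\gamma^2\le6+4W$.
Each term of $V$ is at most $V$, and $\tau_m\ge5$. Hence, for all $j,k,m$,
\begin{equation}\label{eq:countable}
2|\epsilon^\top f_{jkm}|\le\frac25\norm{f_{jkm}}^2+\frac15\norm{a_j}^2
+10\log(2V)+20\log\{(j+2)(k+2)(m+2)\}.
\end{equation}

\emph{Rounding.} Fix $t,\nu,u$ as in the statement. Write $\tau=5t$ and
$S=\norm{u-\mu}^2+\norm{u-\nu}^2$, and note that $\norm{\nu-\mu}^2\le2S$. Choose
$j=\lfloor d\norm{\Pi Y-\nu}^2\rfloor$ and $m=\lceil d\tau\rceil$, and let
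\[
v=\nu+\tau\Pi g,\qquad v'=\nu_j+\tau_m\Pi g .
\]
By \eqref{eq:net}, $\norm{\nu-\nu_j}\le d^{-1/2}$, and so
$\norm{v-v'}\le d^{-1/2}+\norm{\Pi g}/d\le2\gamma d^{-1/2}$. We have
$u=T_{\lambda'}(v)$ for some $\lambda'$. Set $u'=T_{\lambda'}(v')$ and
$k=\lfloor d\norm{v'-u'}^2\rfloor$. Lemma~\ref{lem:geometry}(a) and \eqref{eq:net}
give
\[
\norm{(u-\mu)-f_{jkm}}\le\norm{u-u'}+\norm{u'-U_k(v')}\le3\gamma d^{-1/2}.
\]
The vector on the left lies in the column space, and
$\norm{\Pi\epsilon}\le\gamma d^{1/2}$. Therefore
\begin{equation}\label{eq:round1}
2|\epsilon^\top(u-\mu)|\le2|\epsilon^\top f_{jkm}|+6\gamma^2 .
\end{equation}
Also $\norm{f_{jkm}}\le\sqrt S+3\gamma$ and $\norm{a_j}\le\sqrt{2S}+1$. Using
$(x+y)^2\le\frac{17}{16}x^2+17y^2$, we get
\begin{equation}\label{eq:round2}
\frac25\norm{f_{jkm}}^2+\frac15\norm{a_j}^2\le\frac{17}{20}S+C\gamma^2 .
\end{equation}

\emph{Size of the indices.} We have $m\le d\tau+1$ and
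$\norm{\Pi Y-\nu}\le\gamma\sqrt d+\sqrt{2S}$. The residual map is 1-Lipschitz by
Lemma~\ref{lem:geometry}(a), so
\[
\norm{v'-u'}\le\norm{v-u}+2\gamma\le\sqrt S+\tau\gamma\sqrt d+2\gamma .
\]
Each of $j+2$, $k+2$ and $m+2$ is thus at most $Cd^2t^2\gamma^2(1+S)$. Since
$60\log(1+S)\le S/20+C$,
\begin{equation}\label{eq:round3}
20\log\{(j+2)(k+2)(m+2)\}\le\frac{S}{20}+C\{\log(2dt)+\gamma^2\}.
\end{equation}
Combining \eqref{eq:countable}--\eqref{eq:round3} with the bounds on $\log(2V)$
and $\gamma^2$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Assume \ref{c:sg}, and let $W$ be as in Lemma~\ref{lem:uniform}. With
$\eta_t=Ct^2\{\log(2d)+W\}/n$, we have, for all $t\ge\sigma$ and $\lambda\ge0$,
\[
\frac1{20}L(\lambda)-\eta_t\ \le\ J_t(\lambda)-\frac{\norm\epsilon^2}{n}
\ \le\ 4L(\lambda)+190\,\frac{t^2}{\sigma^2}L_*(\sigma g)+\eta_t .
\]
\end{lemma}

\begin{proof}
Let $\nu=T_\lambda(Y)$. For $u\in\Cc(\nu+5tg)$, write
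$S(u)=\norm{u-\mu}^2+\norm{u-\nu}^2$. Then
\[
\norm{Y-u}^2+\norm{\nu-u}^2-\norm\epsilon^2=S(u)-2\epsilon^\top(u-\mu).
\]
By Lemma~\ref{lem:uniform} and $\sigma^2\log(t/\sigma)\le t^2$, this quantity lies
between $\frac1{10}S(u)-n\eta_t$ and $\frac{19}{10}S(u)+n\eta_t$. The lower bound
follows because $S(u)\ge\norm{\nu-\mu}^2/2$ for every $u$.

For the upper bound, let $\lambda'$ attain $L_*(5tg)$. Set
$u_0=T_{\lambda'}(\mu+5tg)$ and $u=T_{\lambda'}(\nu+5tg)$. By
Lemma~\ref{lem:geometry}(a),
\[
\norm{u-u_0}^2+\norm{(u-\nu)-(u_0-\mu)}^2\le\norm{\nu-\mu}^2 .
\]
That is, the vectors $(u-\mu,\,u-\nu)$ and $(u_0-\mu,\,u_0-\mu)$ of $\R^{2n}$ are
within distance $\norm{\nu-\mu}$ of each other. Using Lemma~\ref{lem:geometry}(c)
with $A=5t/\sigma$, we obtain
\[
S(u)\le2\norm{\nu-\mu}^2+4\norm{u_0-\mu}^2
\le2nL(\lambda)+100\,n\,\frac{t^2}{\sigma^2}L_*(\sigma g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
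Lemma~\ref{lem:sandwich} holds for all $t\ge\sigma$ and all $\lambda$ at once. We
may therefore take $t=\hat\sigma$, however $\hat\sigma$ and $\Lambda$ depend on
$(Y,g)$. Since $J_{\hat\sigma}(\hat\lambda)\le J_{\hat\sigma}(\lambda)$ for
$\lambda\in\Lambda$, on the event $\hat\sigma\ge\sigma$ we have
\begin{equation}\label{eq:master}
L(\hat\lambda)\le80\min_{\lambda\in\Lambda}L(\lambda)
+3800\,\frac{\hat\sigma^2}{\sigma^2}L_*(\sigma g)+40\,\eta_{\hat\sigma}.
\end{equation}
Finally, $W\le\delta$ with probability at least $1-e^{-\delta}$.
\end{proof}

\section{Proofs of the remaining results}

\begin{proof}[Proof of Proposition~\ref{prop:lmax}]
By Lemma~\ref{lem:geometry}(b) and the definition of $\tilde\lambda$,
\[
\frac1n\norm{T_{\tilde\lambda}(Y)-T_{\lambda_{\min}}(Y)}^2
\le\train_{\tilde\lambda}-\train_{\lambda_{\min}}\le\rho(\lambda_{\min}).
\]
The triangle inequality gives the result.
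\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The first inequality holds because $L_*(\epsilon)\le L(\hat\lambda)$. For the
second, take expectations in \eqref{eq:master}. We have $\E W\le1$, and the law of
$\sigma g$ belongs to $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
The variables $\epsilon_i^2/\sigma^2$ are i.i.d.\ with mean one, and they are
sub-exponential by \eqref{eq:chi}. By Bernstein's inequality, the event
\[
\{W\le\delta\}\cap\{\sigma^2/2\le\norm\epsilon^2/n\le2\sigma^2\}
\]
has probability at least $1-e^{-\delta}-2e^{-cn}$. We work on this event.
Lemma~\ref{lem:sandwich} provides a universal $C_1$ such that
\begin{equation}\label{eq:Q}
\left|Q(t)-\norm\epsilon^2/n\right|\le C_1t^2\Delta/\sigma^2\qquad\text{for all }t\ge\sigma .
\end{equation}
Suppose that $\Delta\le\sigma^2/(32C_1)$, so that the right side is at most $t^2/32$.

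For $t\in[\sigma,2\sigma]$ we then have
$Q(t)\ge\sigma^2/2-\sigma^2/8\ge\sigma^2/4\ge t^2/16$. Taking $\nu=u=0$ in
\eqref{eq:J} shows that $\norm Y^2/n\ge Q(\sigma)\ge\sigma^2/4$, so
$t_0\ge2\sigma$. Some $t_i$ therefore lies in $[\sigma,2\sigma]$, and it passes the
test in \eqref{eq:sigma}. Hence $\hat\sigma\ge\sigma$. By \eqref{eq:Q},
\[
\hat\sigma^2\le16\,Q(\hat\sigma)\le32\sigma^2+\hat\sigma^2/2,
\]
so $\hat\sigma\le8\sigma$. The other two claims follow from \eqref{eq:master} and
\eqref{eq:Q}.
\end{proof}

The next lemma combines the usual basic inequality \citep[Chapter~6]{BvdG2011}
with Maurey's sampling argument, used much as in \citep{Bellec2019}.

\begin{lemma}\label{lem:comp}
Under \ref{c:sg} and \ref{c:comp}, we have $\phi^2\le C_X$, and
$L_*(\epsilon)\le Cr_n$ with probability at least $1-e^{-\delta}$.
\end{lemma}

\begin{proof}
Apply \ref{c:comp} to a vector $b$ with independent random signs on $\Sc_*$ and
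zeros elsewhere. Taking expectations gives $\phi^2\le C_X$.

Let $\theta=n^{-1/2}\max_{|\Sc|=\sstar}\norm{\Pi_\Sc\epsilon}$, where $\Pi_\Sc$
projects onto the span of the columns in $\Sc$. By \eqref{eq:chi} and a union
bound, with probability at least $1-e^{-\delta}$,
\[
n\theta^2\le4\sigma^2\{\sstar\log(\sqrt2\,ep/\sstar)+\delta\}.
\]
For $b\ne0$, let $Z$ be the average of $\sstar$ independent vectors, each equal to
$\norm b_1\mathrm{sign}(b_j)x_j$ with probability $|b_j|/\norm b_1$. Then
$\E_ZZ=\X b$ and $\E_Z\norm Z^2\le\norm{\X b}^2+nC_X\norm b_1^2/\sstar$. Also
$\epsilon^\top Z\le\sqrt n\,\theta\norm Z$. With $m=2\theta\sqrt{C_X/\sstar}$, it
follows that
\[
\frac2n\epsilon^\top\X b\le2\theta\frac{\norm{\X b}}{\sqrt n}+m\norm b_1\qquad\text{for all }b\in\R^p .
\]
Now take $b=\hat\beta(2m)-\bstar$ and $\ell=\norm{\X b}/\sqrt n$. Comparing the
lasso objective at $\hat\beta(2m)$ and at $\bstar$ gives
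\[
\ell^2\le\frac2n\epsilon^\top\X b+2m\left(\norm{b_{\Sc_*}}_1-\lVert b_{\Sc_*^c}\rVert_1\right)
\le2\theta\ell+m\left(3\norm{b_{\Sc_*}}_1-\lVert b_{\Sc_*^c}\rVert_1\right).
\]
If $\ell>2\theta$, the last bracket is positive, so \ref{c:comp} applies and
$\ell\le2\theta+3m\sqrt{\sstar}/\phi$. In either case
$\ell\le8\theta\sqrt{C_X}/\phi$, and $L_*(\epsilon)\le\ell^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Apply Lemma~\ref{lem:comp} to both $\epsilon$ and $\sigma g$. Since
$\phi^2\le C_X$ and $\log(2d)\le\sstar\log(ep/\sstar)$, we get $\Delta\le Cr_n$ with
probability at least $1-2e^{-\delta}$. The two claims now follow from
Theorem~\ref{thm:variance} and Theorem~\ref{thm:main}, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(i)]
Assume $\sigma=1$. Fix $\lambda$ and write $T=T_\lambda$. The function
$F(v)=\frac12\mathrm{dist}(v,K_\lambda)^2$ is convex with gradient $T$. Thus
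\[
\Psi(w)=F(\mu+w)-F(\mu)-w^\top T(\mu)
\]
is convex and nonnegative, vanishes at zero, and has the 1-Lipschitz gradient
$T(\mu+w)-T(\mu)$. These properties give
\[
\tfrac12\norm{T(\mu+w)-T(\mu)}^2\le\Psi(w)\le w^\top\{T(\mu+w)-T(\mu)\}.
\]
Consequently,
\begin{equation}\label{eq:psi}
0\le\E\Psi(\epsilon)\le\df(\lambda),\qquad
\norm{T(\mu)-\mu}^2\le2n\,\E L(\lambda)+4\df(\lambda).
\end{equation}

We next compare $\epsilon$ with bounded noise. By \eqref{eq:chi},
$1+\frac14+\frac1{32}\E\epsilon_1^4\le\sqrt2$, so $\E\epsilon_1^4\le6$. H\"older's
inequality yields $\E|\epsilon_1|\ge6^{-1/2}>2/5$. The conditional mean of
$\epsilon_1$ given $\mathbf 1\{\epsilon_1>0\}$ therefore takes two values, one at
least $1/5$ and the other at most $-1/5$. Let $\psi$ be convex, and let $\zeta$
have mean zero with $|\zeta|\le1/5$. Bounding $\psi$ by its chord between those two
values, and then using Jensen's inequality, gives
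$\E\psi(\zeta)\le\E\psi(\epsilon_1)$. Replacing one coordinate at a time, we obtain
$\E\Psi(w)\le\E\Psi(\epsilon)$ for every $w$ with independent, mean-zero
coordinates bounded by $1/5$.

Let $A=\max\{1,5\norm g_\infty\}$. Conditionally on $|g_1|,\dots,|g_n|$, the number
$A$ is fixed and $g/A$ is a vector of the kind just described. By
Lemma~\ref{lem:geometry}(c),
\[
nL_*(g)\le A^2\norm{T(\mu+g/A)-\mu}^2\le A^2\left\{2\norm{T(\mu)-\mu}^2+4\Psi(g/A)\right\}.
\]
Taking the conditional expectation and then using \eqref{eq:psi} gives
\[
\E L_*(g)\le\E[A^2]\left\{4\,\E L(\lambda)+12\df(\lambda)/n\right\}.
\]
Since $\E A^2\le C\log(2n)$ and $\lambda$ is arbitrary, $\E L_*(g)\le C\log(2n)B$.
Also $\E L_*(\epsilon)\le B$, because $\df\ge0$. Taking expectations in
\eqref{eq:master} and using $d\le n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(ii)]
We construct a sparse signal that cannot be told apart from rare large errors. Set
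$q=n^{-2/3}$ and $b=\frac12\sqrt{\log n}$. Let $G_w$ put mass $w/2$ at each of
$\pm\sqrt2$ and mass $1-w$ at zero. Let $H$ be the law of $b\xi+\zeta$, where $\xi$
is a uniform sign and $\zeta\sim G_{1/2}$ is independent of it. Define
\[
P_1=G_{1/2},\qquad P_0=(1-q)G_w+qH,\qquad w=\frac12-\frac{qb^2}{2(1-q)} .
\]
For large $n$, both are symmetric probability laws with variance one. For $k\ge2$,
their $2k$th moments are at most
\[
2^{k-1}+q(b+\sqrt2)^{2k}\le2^{k-1}+qe^{2b^2+4}k!
\le\left(\tfrac23+e^4n^{-1/6}\right)(2k-1)!!\,.
\]
For large $n$ these are below the standard Gaussian moments. Hence i.i.d.\ noise
from either law satisfies \ref{c:iid} with $\sigma=1$.

In the first scenario, $\mu=0$ and the noise law is $P_0$. The noise is bounded, so
the fit vanishes identically for large $\lambda$, and $B=0$.

In the second scenario, the noise law is $P_1$, and the $\mu_i$ are drawn
independently, equal to $\pm b$ with probability $q/2$ each and to zero otherwise.
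For this design the lasso is soft thresholding. With threshold $\sqrt2$, the null
coordinates are estimated by zero. Each other coordinate contributes at most $8$ to
the squared error and at most $1$ to $\df$. Thus $B\le18q$ for every fixed $\mu$
with $\norm\mu_0\le2nq$.

Marginally, the $Y_i$ in the second scenario are i.i.d.\ from
$\bar P=(1-q)G_{1/2}+qH$. By convexity of the Kullback--Leibler divergence and the
bound $\mathrm{KL}\le\chi^2$,
\[
\mathrm{KL}(P_0^{n}\,\|\,\bar P^{n})\le n\,\chi^2(G_w\,\|\,G_{1/2})
=\frac{nq^2b^4}{(1-q)^2}\longrightarrow0 .
\]
By Pinsker's inequality, the two laws of $Y$ are at total variation distance $o(1)$.

Consider the event $\mathcal E=\{\norm{\tilde\mu}\le b\sqrt{nq}/4\}$. If it has
probability at most $1/2$ in the first scenario, then
$n^{-1}\E\norm{\tilde\mu}^2\ge b^2q/32$ there. Otherwise it has probability at least
$1/2-o(1)$ in the second scenario. Since $nq\to\infty$, we have
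$nq/2\le\norm\mu_0\le2nq$ with probability $1-o(1)$. So $\mathcal E$ has probability
at least $1/3$ under some fixed $\mu$ in this range. On $\mathcal E$,
\[
\norm{\tilde\mu-\mu}\ge\left(2^{-1/2}-\tfrac14\right)b\sqrt{nq}\ge b\sqrt{nq}/4 ,
\]
and hence $n^{-1}\E\norm{\tilde\mu-\mu}^2\ge b^2q/48$. None of the $o(1)$ terms
depends on $\tilde\mu$, and $b^2q/48=n^{-2/3}\log(n)/192$.
\end{proof}

\end{document}
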